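# Approximation Theory of Convolutional Architectures with Repeated Dilations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing rate theory for linear dilated convolutional networks treats one pass through the dilations $1,2,4,\dots$ and explains efficiency by low rank. WaveNet repeats this cycle. We characterise the causal linear targets that are efficiently approximated when depth and dilations are unrestricted. Besides the logarithm of the memory length, the required size is governed, up to a polynomial, by the cost of evaluating the target's transfer function from the binary digits of the frequency with a branching program. We prove both the forward and the inverse theorem. The forward construction has no nonlinearity and no output latency.

As a consequence, every stable linear recurrent network with a fixed number of states and feedback delays is approximated by a three-channel feedforward WaveNet. Its size is polylogarithmic in the time constant and the inverse error, however long the delays are. We also give an explicit target on which ordinary RNNs, and WaveNets with any fixed number of cycles, converge at best algebraically, while three channels with repeated cycles converge at a stretched exponential rate.

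## 1 Introduction

Which temporal relationships can a convolutional network represent with few parameters, and what does it lose by having no feedback? Jiang, Li and Li (2021) posed these questions as functional approximation problems. They studied a linear CNN in which each dilation is used once. Its efficiency depends on low rank in a tensorisation of the target's memory, and they concluded that CNNs and RNNs favour different targets.

The WaveNet of van den Oord et al. (2016) runs through its dilations several times. We show that repetition changes the answer to both questions. On a pure tone, a dilated filter can read one binary digit of the frequency. A deep linear network can read these digits repeatedly, and so run an algorithm on them.

Our main contributions are:

1. We prove forward and inverse approximation theorems for linear causal CNNs with arbitrary depth and dilations (Theorems 1 and 2). They match up to a polynomial in size and a constant factor in width. They identify exactly the targets approximable to error $\varepsilon$ with size polylogarithmic in $1/\varepsilon$ (Corollary 3).
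2. We show that feedback can be removed. A stable linear RNN with $m$ states, $J$ arbitrary delays and time constant $T$ is approximated by a three-channel WaveNet of size $(mJ\log(T/\varepsilon))^{O(\log 2m)}$ (Theorem 5).
3. We separate repeated cycles exponentially from ordinary RNNs and from every fixed number of cycles (Theorem 6). We also show that an easily computed memory is not sufficient for efficient approximation, if one-way permutations exist (Proposition 7).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the approximation theory, and Section 5 compares architectures. The proofs are in the appendix.

### 1.1 Notations and definitions

We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$. The binary digits of an integer $b$ are $b_0,b_1,\dots$, least significant first. We use $\log$ for base 2 and $\ln$ for base $e$. Implied constants are absolute unless stated otherwise. Boolean circuits have fan-in two and may be non-uniform.

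## 2 Related work

The closest work is Jiang, Li and Li (2021), together with the forward and inverse estimates of Jiang and Li (2023). Both concern one dilation cycle. The kernel of such a network is a quantized tensor train (Khoromskij, 2011), and Lindsey (2023) gives rank bounds for that format. These results do not describe repeated cycles.

For recurrent models, Li et al. (2021) relate approximation rates to the decay of memory, and Song (2026) obtains root-exponential rates for power-law memory. Miller and Hardt (2019) and Hanson and Raginsky (2019) remove feedback from stable, possibly nonlinear, models by truncation. This uses a number of input taps that grows with the time constant. For linear recursions, the look-ahead factorisation of Parhi and Messerschmitt (1989) needs only logarithmically many stages. However, each stage has a size comparable to the order of the recursion, which grows with the longest delay. Theorem 5 avoids both costs.

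Our construction builds on several known ideas. Reading a phase from its doublings is Kitaev's (1995) phase estimation. Cascades of dilated filters select narrow bands in frequency-response masking (Lim, 1986) and in the fast filter bank (Lim and Farhang-Boroujeny, 1992). Gardner (1995) hides processing latency by cutting a kernel into blocks of growing length. The reductions to constant width are due to Barrington (1989) and Ben-Or and Cleve (1992).

Kratsios et al. (2026) derive approximation rates from circuit complexity, using nonlinear activations to emulate gates. Our networks are linear, and the circuit acts on the frequency rather than on the input values.

## 3 Problem formulation

### 3.1 Functional formulation

We use the setting of Jiang, Li and Li (2021) with scalar inputs. Vector inputs can be treated one coordinate at a time. A continuous, linear, causal and time-homogeneous target $\boldsymbol H$ on $\ell^2(\mathbb Z)$ has the form
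$$
H_t(\boldsymbol x)=\sum_{k\ge0}\rho(k)x(t-k),\qquad \|\boldsymbol H\|=\|\rho\|_2 ,
$$
with a real kernel $\rho$. Its *transfer function* is
$$
F(z)=\sum_{t\ge0}\rho(t)z^t,\qquad |z|<1 .
$$
We measure its memory by $\operatorname{tail}(T)=\big(\sum_{t\ge T}\rho(t)^2\big)^{1/2}$.

### 3.2 CNN and RNN hypothesis spaces

A linear CNN of depth $L$ is
$$
h_0=x,\qquad h_k(t)=W_kh_{k-1}(t)+W_k'h_{k-1}(t-d_k),\qquad \hat y=h_L ,
$$
with real matrices and integers $d_k\ge0$. Its transfer function is
$$
\hat F(z)=(W_L+W_L'z^{d_L})\cdots(W_1+W_1'z^{d_1}). \tag{1}
$$
Its *width* is the largest number of channels. It has *size* at most $s$ if its depth and width are at most $s$, and its weights and dilations are at most $2^s$ in absolute value. Such a network has $O(s^3)$ parameters. Longer filters, residual connections and skip connections reduce to (1) at polynomial cost by carrying extra channels.

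We write $E_s(\boldsymbol H)$ for the infimum of $\|\boldsymbol H-\hat{\boldsymbol H}\|$ over CNNs of size at most $s$. A *WaveNet with $B$ cycles* is a CNN whose dilations are $1,2,\dots,2^K$, repeated $B$ times.

A linear RNN with $m$ states and $J$ delays is
$$
h(t)=\sum_{i=1}^JW_ih(t-d_i)+Ux(t),\qquad \hat y(t)=c^\top h(t), \tag{2}
$$
with arbitrary integers $d_i\ge1$. An *ordinary* RNN has $J=d_1=1$. The general form covers linear dilated RNNs, feedback delay networks and autoregressive use of a linear CNN.

Define $G(t)$ by $(I-\sum_iW_iz^{d_i})^{-1}=\sum_tG(t)z^t$. We say that (2) has *time constant* $T\ge2$ if all its weights are at most $T$ in absolute value and $\|G(t)\|\le Te^{-t/T}$ for all $t$.

## 4 Approximation theory for convolutional structures

### 4.1 Summary of the rank obstruction

For a block length $Q$, the *unfolding* of $\rho$ is the matrix $[\rho(Qb+a)]_{b\ge0,\ 0\le a<Q}$. When $Q$ is a power of two, one cycle of width $M$ produces an unfolding of rank at most $M$. With $B$ cycles, the rank is at most
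$$
BM^{2B-1} \tag{3}
$$
(Appendix B.5). Thus low rank remains necessary when $B$ is fixed. Once $B$ is logarithmic in the memory length and $M\ge2$, the bound gives no information.

### 4.2 Approximation results for CNNs

A small example suggests what should replace rank.

**Example 1.** Let $z=e(b/4)$ with $b=b_0+2b_1$. Then
$$
\frac{1-z^2}{2}=b_0,\qquad \frac{1-i^{-b_0}z}{2}=b_1 .
$$
A filter of dilation 2 can send the tone to the channel labelled $b_0$. A filter of dilation 1 on that channel then reads $b_1$. Later layers may read either digit again.

Two difficulties are hidden here. Frequencies do not lie on a grid, and digits are discontinuous functions of frequency. Moreover, the filters that read digits robustly look into the future. The proof of Theorem 1 resolves both.

**Complexity measure and approximation rates.** Let $N\ge2$ be a power of two. A *program*, or weighted oblivious branching program, on $\{0,\dots,N-1\}$ is a scalar function
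$$
A(b)=A_\ell(b_{k_\ell})\cdots A_1(b_{k_1}),
$$
where $A_i(0)$ and $A_i(1)$ are complex matrices. Digits may be read repeatedly and in any order. The *width* is the largest matrix dimension. The program has *size* at most $s$ if its length $\ell$ and width are at most $s$, and its entries have modulus at most $2^s$.

**Definition 1.** The complexity $C^{(n,\varepsilon)}(\boldsymbol H)$ is the least integer $s\ge1$ with the following property. For every power of two $N\in[2,2^n]$ and every $r\in[1/2,e^{-1/N}]$, some program $A$ of size at most $s$ satisfies
$$
\frac1N\sum_{b=0}^{N-1}\big|A(b)-F\big(r\,e(b/N)\big)\big|^2\le\varepsilon^2 . \tag{4}
$$

These programs need not be causal or analytic in any sense, and programs for different circles need not be related.

**Theorem 1 (Approximation rate).** *Let $\|\boldsymbol H\|\le1$ and $0<\varepsilon\le1/2$. Let $K,n\ge1$ be integers with $2^{n-K}\ge\max\{4,\ln(1/\varepsilon)\}$. Suppose the programs in Definition 1 can be chosen with size at most $s$ and width at most $w$. Put $\Lambda=s+n+\log(1/\varepsilon)$.*

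*Then some WaveNet with $O(\Lambda^9)$ cycles of dilations $1,\dots,2^K$, at most $32w$ channels and weights $O(2^s)$ satisfies*
$$
\|\boldsymbol H-\hat{\boldsymbol H}\|\le O(\sqrt K\,\varepsilon)+\operatorname{tail}(2^K). \tag{5}
$$

**Theorem 2 (Inverse approximation).** *Suppose a CNN of size $s$ and width $M$ approximates $\boldsymbol H$ within $\varepsilon$. Then, for every $n\ge1$,*
$$
\operatorname{tail}(2^{2s})\le\varepsilon,\qquad C^{(n,2\varepsilon)}(\boldsymbol H)\le(n+2)s .
$$
*The programs can be taken of width $2M$.*

Together the two theorems determine the efficiently approximable targets.

**Corollary 3 (Characterisation).** *For $\|\boldsymbol H\|\le1$, the following are equivalent.*

- (a) *For some $\alpha>0$, $E_s(\boldsymbol H)\le\exp(-s^\alpha)$ for all large $s$.*
- (b) *For some integer $a\ge1$ and all large $n$,*
$$
\operatorname{tail}(2^{n^a})\le2^{-n}\qquad\text{and}\qquad C^{(n,2^{-n})}(\boldsymbol H)\le n^a .
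$$

Every tail that decays like a power satisfies the first condition in (b). The second can be checked with ordinary numerical algorithms.

**Corollary 4 (Three channels).** *Let $\boldsymbol H,\varepsilon,K,n$ be as in Theorem 1. Suppose that, for each $N,r$ in Definition 1, a Boolean circuit of depth $\delta$ computes $F(r\,e(b/N))$ within $\varepsilon$ from $b$, using at most $2^\delta$ fixed-point output bits. Then (5) is achieved by a three-channel WaveNet of size $(2^\delta+n+\log(1/\varepsilon))^{O(1)}$.*

**Remark 1.** The identity $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$ transfers all our upper bounds to ReLU networks with twice as many channels and a linear readout. The lower bounds concern linear networks.

## 5 Comparison of CNNs and RNNs

Jiang, Li and Li (2021) observed that a one-state RNN with time constant $T$ forces CNN depth of order $\log T$. For a fixed number of states and delays, the advantage of feedback is never more than a power of this logarithm.

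**Theorem 5 (Removing feedback).** *Let $\boldsymbol H$ be realised by (2) with time constant $T$, and let $0<\varepsilon\le1/2$. Then $\boldsymbol H$ is approximated within $\varepsilon$ by a three-channel WaveNet of size*
$$
\big(mJ\log(T/\varepsilon)\big)^{O(\log 2m)} .
$$

The lengths of the delays do not enter the bound. The CNN does not unroll the recurrence. It reads the frequency and evaluates Cramer's rule.

**Example where repeated cycles out-perform RNNs and few cycles.** Consider the unit-norm target $\boldsymbol H_*$ with
$$
F_*(z)=\exp\Big(-\frac{1+z}{1-z}\Big).
$$
Up to the substitution $z\mapsto-z$, this is the bilinear discretisation of a continuous-time delay. Its kernel is a decaying chirp.

**Theorem 6.** *There are absolute constants $\alpha,\gamma>0$ such that the following hold for $\boldsymbol H_*$.*

- (a) *Every ordinary RNN with $m$ states has error at least $\gamma m^{-5/4}$.*
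- (b) *Every WaveNet with $B$ cycles and width $M$ has error at least $\gamma(BM^{2B-1})^{-5/4}$, whatever its cycle length and weights.*
- (c) *For all large $s$, some three-channel WaveNet of size $s$ has error at most $\exp(-s^\alpha)$.*

With a fixed number of cycles, the width must therefore be a power of $1/\varepsilon$. With polylogarithmic width, $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ cycles are necessary, and polylogarithmically many suffice.

**Example where a simple memory can be hard.** Could Definition 1 use the digits of time instead of frequency? A frequency-hopping target indicates that it could not. Let $Y=2^\nu$ and $Q=Y^5$. Let $\sigma$ be a permutation of $\{0,\dots,Y-1\}$, and put $f_u=(u+1)/(4Y)$. Define
$$
\rho_\sigma(Qy+a)=Y^{-3}\cos(2\pi af_{\sigma(y)}),\qquad 0\le y<Y,\quad 0\le a<Q,
$$
and set $\rho_\sigma=0$ elsewhere. This kernel has norm $1/\sqrt2$.

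**Proposition 7.** *There is an absolute $\varepsilon_0>0$ such that the following hold for large $\nu$.*

- (a) *If $\sigma^{-1}$ has a circuit of depth $\delta\ge\log\nu$, then a three-channel WaveNet of size $2^{O(\delta)}$ approximates $\rho_\sigma$ within $O(\sqrt\nu\,2^{-\nu})$.*
- (b) *If a CNN of size $s$ approximates $\rho_\sigma$ within $\varepsilon_0$, then a circuit with $(s\nu)^{O(1)}$ gates computes $\sigma^{-1}$ on at least half of its inputs.*

Computing the kernel requires $\sigma$, whereas approximating it requires $\sigma^{-1}$. If $\sigma$ is one-way against polynomial-size circuits, the kernel is easy to compute, yet no CNN of size polynomial in $\nu$ reaches error $\varepsilon_0$.

## 6 Conclusion

With repeated dilations, the approximation power of linear causal CNNs is determined by memory and by the computational complexity of the transfer function. Such networks reproduce stable linear feedback at the cost given in Theorem 5, and they efficiently approximate targets far from the low-rank class.

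Our exponents are large, and the results do not address training. We do not know whether the factor $\log 2m$ in the exponent of Theorem 5 is necessary.

# Appendix

## A Networks and circuits

A matrix polynomial has *type* $(L,M)$ if it is a product of at most $L$ factors $W+W'z^d$, with complex matrices of dimensions at most $M$.

**Lemma A.1.** *The following constructions keep all weights bounded by the larger of 1 and the original bound. The first three introduce no new dilations.*

- (a) *A polynomial $\sum_{i=1}^JC_iz^{d_i}$ with matrix dimensions at most $M$ has type $(J,2M)$.*
- (b) *A sum of scalar polynomials of types $(L_i,M)$ has type $(\sum L_i,M+2)$. The same rule holds for the length and width of programs.*
- (c) *Taking real parts of the coefficients of a scalar polynomial of type $(L,M)$ gives a real CNN of type $(L,2M)$.*
- (d) *A CNN of type $(L,M)$ with dilations below $2^{K+1}$, where $K\ge1$, equals a WaveNet of width $2M$ with $L$ cycles $1,\dots,2^K$.*
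- (e) *A WaveNet of type $(L,M)$ equals a three-channel WaveNet with at most $(4M)^{\lceil\log L\rceil}$ cycles of the same dilations.*

*Proof.* For (a), carry a copy of the input and an accumulator, and add one term per layer. For (b), use the same two registers and run the summands one after another. For (c), store real and imaginary parts in separate channels.

For (d), write $d=\sum_k\beta_k2^k$ with $\beta_k\in\{0,1\}$. Then
$$
W+W'z^d=\begin{pmatrix}W&W'\end{pmatrix}\prod_{k=0}^K\begin{pmatrix}I&0\\0&z^{\beta_k2^k}I\end{pmatrix}\begin{pmatrix}I\\I\end{pmatrix}.
$$
Absorb the two constant matrices into the adjacent layers.

Part (e) is the argument of Ben-Or and Cleve (1992). Let $X_{ij}(f)$ be the $3\times3$ identity with $f$ inserted at the off-diagonal position $(i,j)$. For distinct $i,j,k$,
$$
X_{ij}(f+g)=X_{ij}(f)X_{ij}(g),\qquad X_{ij}(fg)=X_{ik}(f)X_{kj}(g)X_{ik}(-f)X_{kj}(-g).
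$$
If $f$ is an entry of one layer, then $X_{ij}(\pm f)$ is one layer. An entry of a product of layers is a sum of at most $M$ products of entries of its two halves. By induction, $X_{12}(\hat F)$ is a product of at most $(4M)^{\lceil\log L\rceil}$ layers. Pad each layer to a cycle with identities and read the $(1,2)$ entry. ∎

We use three published results.

- **(F1)** A Boolean function of circuit depth $\delta$ is an entry of a product of at most $4^\delta$ permutation matrices of order 5, each depending on one input bit (Barrington, 1989).
- **(F2)** Sums and products of $\beta^{O(1)}$ integers of $\beta$ bits, and quotients of two such integers, have circuits of depth $O(\log\beta)$ (Beame, Cook and Hoover, 1986).
- **(F3)** The $m\times m$ determinant is a product of $(2m)^{O(1)}$ matrices of dimensions $(2m)^{O(1)}$. Their entries are $0$, $\pm1$ or signed entries of the input matrix (Mahajan and Vinay, 1997).

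By (F2), for a $\beta$-bit fixed-point number $x$, both $e^{ix}$ and, if $x\ge0$, $e^{-x}$ can be computed to $\beta$ bits in depth $O(\log\beta)$. For the first, reduce $x$ modulo a stored approximation of $2\pi$. For the second, return 0 if $x>\beta$. Then sum $O(\beta)$ Taylor terms.

Multiplying the matrices in (F3) along a balanced tree computes a determinant with complex $\beta$-bit entries exactly, in depth $O(\log(2m)\log(m\beta))$.

## B Proofs

### B.1 Reading the digits of the frequency

**Lemma B.1.** *Let $Q=2^q\ge2$ and let $D\ge1$ be odd. Let $A$ be a program on $\{0,\dots,Q-1\}$ of length $\ell$ and width $w$, whose matrices have operator norm at most $\Gamma$, where $\Gamma\ge1$. There is a Laurent polynomial $P$ with these properties.*

1. *The polynomial $z^{\ell DQ}P(z)$ has type $(4\ell qD,4w)$ and dilations at most $DQ$. Each weight is an entry of a matrix of $A$ or has modulus at most 1.*
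2. *$|P|\le\Gamma^\ell$ on the unit circle.*
3. *If $c\in\{0,\dots,Q-1\}$ and $\|\varphi-c/Q\|_{\mathbb T}\le1/(16Q)$, then*
$$
|P(e(\varphi))-A(c)|\le2\ell q\,\Gamma^\ell e^{-D/8}.
$$

*Proof.* Define
$$
\operatorname{maj}(x)=\Pr\big[\operatorname{Bin}(D,\tfrac{1+x}2)>D/2\big].
$$
This polynomial has degree at most $D$ and maps $[-1,1]$ to $[0,1]$. It satisfies $\operatorname{maj}(x)+\operatorname{maj}(-x)=1$. Hoeffding's inequality gives $\operatorname{maj}(x)\ge1-e^{-D/8}$ for $x\in[1/2,1]$.

For $0\le k<q$, define a column-stochastic matrix, indexed by $u,v\in\{0,1\}$, by
$$
S_k(\varphi)_{uv}=\operatorname{maj}\Big((-1)^u\cos2\pi\big(2^{q-1-k}\varphi-\tfrac v4-\tfrac18\big)\Big).
$$
Put $p_k=(S_k\cdots S_0)_{10}\in[0,1]$.

Suppose $\varphi\equiv(c+\xi)/Q\pmod1$ with $|\xi|\le1/16$, and set $c_{-1}=0$. Then, for some $\lambda\in[0,1/4)$,
$$
2^{q-1-k}\varphi\equiv\frac{c_k}2+\frac{c_{k-1}}4+\lambda+\frac{\xi}{2^{k+1}}\pmod 1 .
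$$
We have $|\lambda-\frac18+\xi/2^{k+1}|\le\frac5{32}<\frac16$. So the argument of $\operatorname{maj}$ in the $(c_k,c_{k-1})$ entry is at least $1/2$. The Markov chain with transitions $S_0,S_1,\dots$, started at 0, therefore follows $c_0,c_1,\dots$ except with probability at most $qe^{-D/8}$. Hence $|p_k-c_k|\le qe^{-D/8}$.

Define $P(e(\varphi))$ by replacing each factor $A_i(c_{k_i})$ of $A$ with
$$
(1-p_{k_i})A_i(0)+p_{k_i}A_i(1).
$$
This matrix has norm at most $\Gamma$ for every $\varphi$, which proves property 2. Replacing the factors one at a time proves property 3.

For property 1, write the same matrix as
$$
\begin{pmatrix}A_i(0)&A_i(1)\end{pmatrix}(S_{k_i}\otimes I)\cdots(S_0\otimes I)\begin{pmatrix}I\\0\end{pmatrix}.
$$
With $z=e(\varphi)$, the matrix $z^{D2^{q-1-k}}S_k$ is a polynomial of degree at most $DQ$ with at most $2D+1$ terms. Its coefficients have modulus at most 1, since they are Fourier coefficients of functions bounded by 1. By Lemma A.1(a), its tensor product with $I$ has type $(2D+1,4w)$.

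The powers of $z$ inserted in this way total less than $DQ$. Attach the remainder to the leftmost matrix. Each of the $\ell$ factors then uses at most $q(2D+1)+1\le4qD$ layers. ∎

### B.2 A causal network for one time window

The polynomial $P$ is accurate only near a grid, and it has negative powers of $z$. A smooth time window removes both defects. Its narrow spectrum suppresses the bad frequencies, and its distance from the origin absorbs the negative powers.

**Lemma B.2.** *Let $Q,q,D,\ell,w,\Gamma$ be as above, but let $A$ be a program on $\{0,\dots,N-1\}$ with $N\ge Q$. Put*
$$
a(t)=\frac1N\sum_{b=0}^{N-1}A(b)e(-bt/N).
$$
*Let $\tau\ge\ell DQ$ be a multiple of $Q$, and let $v$ be a sequence supported in $[\tau,4\tau)$. Suppose $V(z)=\sum_tv(t)z^t$ satisfies $|V(e(\theta))|\le\eta$ whenever $\|\theta\|_{\mathbb T}>1/(16Q)$.*

*Then some polynomial $G$ of type $\big(\frac NQ(4\ell qD+3\tau/Q),\,4w+2\big)$ satisfies*
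$$
\sup_{|z|=1}\Big|G(z)-\sum_tv(t)a(t)z^t\Big|\le2\Gamma^\ell\big(\eta+\ell qe^{-D/8}\|v\|_1\big). \tag{6}
$$
*Its dilations are below $4\tau$. Its weights are bounded by the maximum of 1, $\|v\|_\infty$ and the moduli of the entries of $A$.*

*Proof.* Let $R=N/Q$, and write $b=u+Rc$ with $0\le u<R$ and $0\le c<Q$. Fixing the digits of $u$ makes $c\mapsto A(u+Rc)$ a program. Let $P_u$ be its Laurent polynomial from Lemma B.1. We have the exact identity
$$
\sum_tv(t)a(t)z^t=\frac1N\sum_{u,c}A(b)\,V\big(z\,e(-b/N)\big).
$$
Define
$$
G(z)=\frac1N\sum_{u,c}P_u\big(z\,e(-u/N)\big)\,V\big(z\,e(-b/N)\big).
$$

Compare the two sums term by term at $z=e(\theta)$. If $\|\theta-b/N\|_{\mathbb T}\le1/(16Q)$, apply property 3 with $\varphi=\theta-u/N$, together with $|V|\le\|v\|_1$. Otherwise $|V|\le\eta$, and both $P_u$ and $A$ are bounded by $\Gamma^\ell$. Averaging the $N$ terms gives (6).

The sum over $c$ can be evaluated exactly:
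$$
\sum_{c=0}^{Q-1}V\big(y\,e(-c/Q)\big)=Q\sum_{Q\mid t}v(t)y^t .
$$
Hence $G(z)=\sum_{u<R}G_u(z\,e(-u/N))$, where
$$
G_u(y)=\big(y^{\ell DQ}P_u(y)\big)\cdot\frac1R\sum_{Q\mid t}v(t)\,y^{t-\ell DQ}.
$$
The second factor is a polynomial because $\tau\ge\ell DQ$, and it has at most $3\tau/Q$ terms. Rotating the variable changes only the phases of the weights. Property 1 and Lemma A.1(a),(b) give the stated type. ∎

### B.3 Proof of Theorem 1

**Parameters.** For programs of size $s$ we may take $\Gamma=s2^s$, so $\Gamma^\ell\le2^{2s^2}$. Let $C_0$ be a large absolute constant, and choose:

- $p$, the least power of two that is at least $C_0\Lambda^2$;
- $D=8p+1$;
- $\mu$, the least power of two that is at least $2sD$;
- $\kappa$, the least power of two that is at least $\max\{4,\ln(1/\varepsilon)\}$.

Then $16p\le\mu=O(\Lambda^3)$, $\kappa=O(\Lambda)$ and $\kappa\le2^{n-K}$.

Put $j_0=\log(2\mu)$. If $K\le j_0$, the truncation of $\rho$ to $[0,2^K)$ has at most $2\mu$ terms, and Lemma A.1 proves the theorem. Assume from now on that $K>j_0$.

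**A partition of time.** For $j\ge j_0$, let $h_j=2^j/p$. Let $\Theta_j$ be the distribution function of $2^j+X_1+\dots+X_p$, where the $X_i$ are independent and uniform on $\{0,\dots,h_j-1\}$. It vanishes below $2^j$ and equals 1 from $2^{j+1}$ onwards.

Thus $\chi_j=\Theta_j-\Theta_{j+1}$ takes values in $[0,1]$ and is supported in $[2^j,2^{j+2})$. Moreover,
$$
1=(1-\Theta_{j_0})+\sum_{j=j_0}^{K-1}\chi_j+\Theta_K . \tag{7}
$$
For $y\ne1$, the generating function of $\chi_j$ is
$$
\sum_t\chi_j(t)y^t=\frac{\Phi_j(y)-\Phi_{j+1}(y)}{1-y},\qquad \Phi_j(y)=y^{2^j}\Big(\frac{1-y^{h_j}}{h_j(1-y)}\Big)^p . \tag{8}
$$

**One window.** Fix $j_0\le j<K$ and set
$$
\tau=2^j,\quad Q=\tau/\mu,\quad N=\kappa\tau,\quad r=e^{-1/\tau},\quad v_j(t)=\chi_j(t)r^{-t}.
$$
The pair $(N,r)$ is admissible in Definition 1. Take its program, and let $a_j$ be the sequence defined in Lemma B.2. Note that $Q\ge2$, $\ell DQ\le\tau$ and $0\le v_j\le e^4$.

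Suppose $\|\theta\|_{\mathbb T}>1/(16Q)$ and put $y=e(\theta)/r$. Since $|y|\ge1$,
$$
|1-y|\ge|1-e(\theta)|\ge\frac1{4Q}.
$$
For $i\in\{j,j+1\}$ we have $|y|^{2^i}\le e^2$ and $|1-y^{h_i}|\le2|y|^{h_i}$. Therefore
$$
|\Phi_i(y)|\le e^4(8Q/h_i)^p\le e^4(8p/\mu)^p\le e^42^{-p}.
$$
By (8), Lemma B.2 applies with $\eta=8e^4Q2^{-p}$. Let $g_j$ be the coefficient sequence of the resulting polynomial. For large $C_0$, (6) and Parseval's identity give
$$
\|g_j-v_ja_j\|_2\le O\big(2^{2s^2}sn\,2^{n-p}\big)\le\varepsilon/K . \tag{9}
$$

We next compare $v_ja_j$ with the target. For $0\le t<N$, the inverse discrete Fourier transform of the exact samples $F(r\,e(b/N))$ is
$$
\sum_{i\ge0}\rho(t+iN)r^{t+iN}.
$$
By (4) and Parseval's identity, $a_j$ is within $\varepsilon$ of this sequence in $\ell^2[0,N)$. The terms with $i\ge1$ have total norm at most $\sum_{i\ge1}e^{-i\kappa}\le2\varepsilon$. Since $v_j$ is supported in $[0,N)$,
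$$
\|v_ja_j-\chi_j\rho\|_2\le3e^4\varepsilon . \tag{10}
$$

**Summing the windows.** Define
$$
\hat\rho=(1-\Theta_{j_0})\rho+\sum_{j=j_0}^{K-1}\operatorname{Re}g_j .
$$
Each $t$ lies in the support of at most two of the errors in (10). Taking real parts cannot increase the distance to $\rho$. So (7), (9) and (10) give
$$
\|\rho-\hat\rho\|_2\le\operatorname{tail}(2^K)+3e^4\sqrt{2K}\,\varepsilon+\varepsilon .
$$

The first summand of $\hat\rho$ has at most $4\mu$ terms. Each $g_j$ has width at most $4w+2$ and depth at most $\kappa\mu(4snD+3\mu)=O(\Lambda^8)$. All dilations are below $2^{K+1}$, and all weights are at most $\max\{2^s,e^4\}$. Lemma A.1(a)–(d) realises $\hat\rho$ with $O(\Lambda^9)$ cycles and $16w+16\le32w$ channels. ∎

### B.4 The inverse theorem and the consequences

**Proof of Theorem 2.** The degree of $\hat F$ is at most $s2^s<2^{2s}$, which proves the tail bound.

At $z=r\,e(b/N)$, each layer satisfies
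$$
W+W'z^d=\begin{pmatrix}W&r^dW'\end{pmatrix}\prod_{k<\log N}\begin{pmatrix}I&0\\0&e(d2^kb_k/N)I\end{pmatrix}\begin{pmatrix}I\\I\end{pmatrix}.
$$
So $b\mapsto\hat F(r\,e(b/N))$ is a program of width $2M$ and size at most $(n+2)s$.

Put $\Delta=\rho-\hat\rho$. By Parseval's identity and the Cauchy–Schwarz inequality, the left side of (4) is
$$
\sum_{t<N}\Big|\sum_{i\ge0}\Delta(t+iN)r^{t+iN}\Big|^2\le\frac{\|\Delta\|_2^2}{1-r^{2N}}\le\frac{\varepsilon^2}{1-e^{-2}}\le4\varepsilon^2 .\qquad∎
$$

**Proof of Corollary 3.** Assume (a). Error $2^{-n-1}$ is reached with size polynomial in $n$, so Theorem 2 gives (b).

Assume (b). For large $k$, apply Theorem 1 with $K=k^a$, $n=2K$ and $\varepsilon=2^{-n}$. The size is polynomial in $k$ and the error is $O(2^{-k})$. This gives (a). ∎

**Proof of Corollary 4.** Write the real and imaginary parts of the output in two's complement. The output is then a linear combination of at most $2^\delta$ Boolean functions, with coefficients of modulus at most $2^{2^\delta}$. By (F1) and Lemma A.1(b), it is a program of width 7 and size $2^{O(\delta+1)}$. Theorem 1 gives a WaveNet of bounded width. Lemma A.1(e) reduces the width to three at polynomial cost. ∎

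**Proof of Theorem 5.** Here put $\Lambda=mJ\log(T/\varepsilon)\ge2$. The kernel satisfies $|\rho(t)|\le mT^3e^{-t/T}$, so $\|\rho\|_2\le2mT^4$.

Divide the target by $2mT^4$. We can choose $K$, $n$ and an accuracy $\varepsilon'$, with $K,n,\log(1/\varepsilon')=O(\Lambda)$, so that the right side of (5) is at most $\varepsilon/(2mT^4)$. By Corollary 4, it remains to compute the samples to accuracy $\varepsilon'$ in depth $O(\log(2m)\log\Lambda)$.

Let $X(z)=I-\sum_iW_iz^{d_i}$. For $|z|\le1$ we have $\|X(z)^{-1}\|\le2T^2$, and hence $|\det X(z)|\ge(2T^2)^{-m}$. The matrix determinant lemma gives
$$
c^\top X(z)^{-1}U=\frac{\det(X(z)+Uc^\top)}{\det X(z)}-1 .
$$
Perturbing the entries by $2^{-\beta}$ changes either determinant by at most $2^{O(\Lambda^2)-\beta}$. So $\beta=O(\Lambda^2)$ bits of precision suffice.

At a sample point,
$$
z^{d_i}=r^{d_i}\,e\big((d_ib\bmod N)/N\big).
$$
Store $d_i\bmod N$ in the circuit, together with rounded values of $r^{d_i}$ and of the weights. By Appendix A, the matrix entries take depth $O(\log\Lambda)$. The determinants take depth $O(\log(2m)\log\Lambda)$, and the quotient takes depth $O(\log\Lambda)$. Finally, multiply the last layer of the resulting WaveNet by $2mT^4$. ∎

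### B.5 Proof of Theorem 6

**Ranks of the models.** An ordinary RNN has $\hat\rho(Qb+a)=(c^\top W^{Qb})(W^aU)$. Its unfoldings therefore have rank at most $m$.

Let $Q$ be a power of two. Each cycle of a WaveNet factors as $P_1(z^Q)P_2(z)$ with $\deg P_2<Q$. Expanding the $2B-1$ inner indices writes $\hat F$ as a sum of at most $M^{2B-1}$ terms $u(z^Q)v(z)$ with $\deg v<BQ$. Cutting $v$ into $B$ blocks shows that each term has an unfolding of rank at most $B$. This proves (3).

**Singular values of the target.** The Laguerre generating function gives $\rho_*(t)=e^{-1}L_t^{(-1)}(2)$. Fejér's formula (Szegő, 1975, (5.1.9) and Theorem 8.22.1) then yields
$$
\rho_*(t)=\pi^{-1/2}2^{1/4}t^{-3/4}\cos\psi(t)+O(t^{-5/4}),\qquad \psi(t)=2\sqrt{2t}+\pi/4 . \tag{11}
$$

Let $R$ be a large power of two and let $Q=R^4$. Consider the rows $R\le b<2R$ of the unfolding. By (11), they form a constant multiple of
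$$
\operatorname{diag}\big((Qb)^{-3/4}\big)(Z+\Delta),\qquad Z_{ba}=\cos\psi(Qb+a),\quad \Delta_{ba}=O(1/R).
$$
In particular, $\|\Delta\|_F=O(\sqrt{Q/R})$.

We use the Kusmin–Landau inequality (Graham and Kolesnik, 1991, Theorem 2.1): if $\phi'$ is monotone and $0<\lambda\le|\phi'|\le\pi$ on an interval, then the sum of $e^{i\phi(a)}$ over its integers is $O(1/\lambda)$.

Apply this to $\phi_\pm(a)=\psi(Qb+a)\pm\psi(Qb'+a)$. Both derivatives are monotone. We have $|\phi_+'|\asymp R^{-5/2}$ and, for $b\ne b'$, $|\phi_-'|\asymp|b-b'|R^{-7/2}$. Hence each row of $ZZ^\top-\frac Q2I$ has absolute sum $O(R^{7/2}\log R)=o(Q)$.

It follows that the selected rows of the unfolding have $R$ singular values of size $\Omega(\sqrt Q\,R^{-15/4})$. By the Eckart–Young theorem, a kernel whose unfolding has rank at most $R/2$ has error $\Omega(R^{-5/4})$. Taking the least sufficiently large $R$ that is at least twice the rank bound proves (a) and (b).

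**The upper bound.** By (11), $\operatorname{tail}(T)=O(T^{-1/4})$. At every sample point, $|1-z|\ge1/(2N)$. So $\zeta=(1+z)/(1-z)$ satisfies $|\zeta|\le4N$ and $\operatorname{Re}\zeta\ge0$.

The function $e^{-\zeta}$ is 1-Lipschitz on this half-plane. Working with $O(n)$ bits therefore gives $F_*$ within $2^{-n}$. By Appendix A, this takes depth $O(\log n)$. Corollary 4 with $n=2K$ gives size $K^{O(1)}$ and error $O(2^{-K/4})$, which proves (c). ∎

### B.6 Proof of Proposition 7

Put $\Psi(\zeta)=\sum_{a<Q}\zeta^a$. The transfer function is
$$
F(z)=\frac1{2Y^3}\sum_{u<Y}\sum_\pm z^{Q\sigma^{-1}(u)}\,\Psi\big(z\,e(\mp f_u)\big). \tag{12}
$$
The $2Y$ frequencies $\pm f_u$ are $1/(4Y)$-separated modulo 1. Let $z=r\,e(\theta)$ with $1/2\le r\le1$. Every term except the one whose frequency is nearest to $\theta$ has $|\Psi|=O(Y)$. So $F(z)$ equals that single term up to an error $O(1/Y)$.

**(a)** Given $b$, find the nearest frequency by rounding and apply the circuit for $\sigma^{-1}$. Evaluate the corresponding term of (12) using $\Psi(\zeta)=(1-\zeta^Q)/(1-\zeta)$, where $|1-\zeta|\ge1/(2N)$. The powers are computed as exponentials, with $\ln r$ stored in the circuit. By Appendix A, the total depth is $O(\delta)$. Apply Corollary 4 with $K=6\nu$, $n=7\nu$ and $\varepsilon$ a sufficiently large constant multiple of $1/Y$.

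**(b)** For $\xi\in[0,1/2]$ we have $|\Psi(e(\xi/Q))|\ge2Q/\pi$. Define
$$
Z_u(\xi)=\frac{2Y^3\,\hat F\big(e(f_u+\xi/Q)\big)}{\Psi(e(\xi/Q))}.
$$
Each $Qf_u$ is an integer, and the arcs $f_u+[0,1/(2Q)]$ are disjoint. The single-term approximation and Parseval's identity give
$$
\frac1Y\sum_u\int_0^{1/2}\big|Z_u(\xi)-e(\sigma^{-1}(u)\xi)\big|^2\,d\xi=O(\varepsilon_0^2)+o(1).
$$
Choose $\varepsilon_0$ small and $\nu$ large. By Markov's inequality, for at least 90% of the values $u$, the difference inside the integral exceeds $1/20$ in modulus only on a set of measure at most $1/100$.

Fix such a $u$ and put $y=\sigma^{-1}(u)$. For $2\le k\le\nu$, draw $\xi$ uniformly from $[0,1/4]$. With probability at least $0.92$,
$$
\big|Z_u(\xi+2^{-k})\overline{Z_u(\xi)}-e(y/2^k)\big|\le1/5 .
$$
For $k=2$ this determines $y\bmod4$. For larger $k$, once $y\bmod2^{k-1}$ is known, the two candidates for $e(y/2^k)$ are antipodal, so it determines the next digit. A majority over $O(\log\nu)$ trials for each $k$ recovers $y$ with probability at least $0.9$.

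The product (1) has Lipschitz constant $2^{O(s^2)}$ in the frequency and in the weights. Thus $(s\nu)^{O(1)}$ bits of $\xi$ and of the weights suffice, and the procedure uses $(s\nu)^{O(1)}$ gates. It succeeds with probability at least $0.81$ over $u$ and the random bits. Some fixed choice of those bits succeeds on at least half of all $u$. ∎
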